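\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\e{{\rm E}}
\newcommand\var{{\rm Var}}
\newcommand\CRB{{\rm CRB}}
\newcommand\Rk{\mathcal{R}}
\newcommand\Ru{\overline{\mathcal{R}}}
\newcommand\pardef{\stackrel{\rm def}{=}}
\def\QED{\mbox{\rule[0pt]{1.4ex}{1.4ex}}}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the number of records needed to reach the Whittle bound on the power of a stationary spherically invariant random process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extension of Whittle's formula to stationary compound Gaussian processes (CGPs) gives a Cram\'er-Rao bound (CRB) on the power that decays as $1/n$ with the record length $n$, provided that the known texture distribution has atoms. However, a record reveals only the product of the power and one draw of the texture. In this paper, we ask how many independent records are needed before this information can be used. We prove that no non-Gaussian CGP allows its log-power to be estimated with mean square error $O(1/n)$ from five records, and we construct one for which six records suffice, even when the mean and the spectrum are unknown. With $K\le5$ records, the supremum of the achievable decay exponents is $(K-1)/4$. For discrete and mixed textures no fixed number of records suffices, and the CRB is attained at a sharp threshold of $\ln n/\ln(1/\rho)$ records, where $\rho$ is the largest Chernoff coefficient between the texture distribution and its dilations. More generally, $O(\ln n)$ records suffice for every texture with a positive information rate.
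\end{abstract}

\section{Introduction}

Compound Gaussian processes (CGPs), also called spherically invariant random processes (SIRPs) \cite{Yao1973}, are a standard model for heavy-tailed clutter and interference. Such a process is a Gaussian process whose variance is multiplied by a random texture $\tau$, drawn once for the whole realization. Estimation accuracy in this model is usually assessed through the Cram\'er-Rao bound (CRB).

Delmas, Abeida and Fortunati \cite{DAF} recently extended Whittle's formula \cite{Whittle1953} for the Fisher information rate to stationary CGPs, and cyclostationary and complex-valued versions followed in \cite{DA}. For a known texture distribution, their formula gives the log-power an information rate proportional to the total mass $\beta$ of the atoms of $\tau$. In particular, an $\varepsilon$-contaminated Gaussian process has asymptotically the same CRB as a Gaussian process. Wu and Verd\'u \cite{WuVerdu} had found the same role of the atoms in additive Gaussian noise, and had shown that singular distributions can also have a positive rate.

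However, one realization, no matter how long, cannot separate the power from the texture. Several independent records are therefore necessary. How many does it take to obtain the $1/n$ accuracy that the formula announces?

This is a location problem with a fixed irregular distribution, a noise of size $n^{-1/2}$, and a small number $K$ of observations. Classical theory \cite{PortStone} gives the efficiency of the Pitman estimator as $K\to\infty$ for fixed $n$. The finite-sample inequalities of \cite{Kagan} give monotonicity properties of its variance, but no rate in the noise level. The efficiency guarantees of \cite{GLPV} hold for every Gaussian-smoothed distribution, but they require a smoothing radius at least of order $K^{-1/8}$, which here would mean at least of order $n^4$ records. Two-point lower bounds describe threshold effects \cite{ZivZakai}, but for general location families they can be far from attainable \cite{Compton}. The observation closest to our construction is in \cite[Example 4.4]{Abrams}: if a finite support has distinct pairwise distances, i.e., is a Sidon set, then two different noiseless observations determine the shift. To our knowledge, the least number of observations compatible with an error of the size of the noise has not been studied.

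The present paper answers the question in two ways. First, we minimize the number of records over all non-Gaussian CGPs, and find that the minimum is exactly six. The construction adapts the parabola of Erd\H{o}s and Tur\'an \cite{ErdosTuran}, with a carry-free digit encoding in the spirit of Ruzsa \cite{Ruzsa}. The exclusion of five records borrows the summation over scales from Erd\H{o}s's theorem on infinite Sidon sequences \cite[Ch.~II]{HalberstamRoth}. Second, for the discrete and mixed textures considered in \cite{DAF}, we determine the logarithmic number of records at which the CRB is attained, with its exact constant. The estimator used there follows the approach of Le Cam and Birg\'e \cite{LeCam,Birge}, which builds an estimate from tests, and ends with a Newton step.

Section \ref{sec:back} describes the model and recalls the bound on the power. Section \ref{sec:fixed} treats a fixed number of records, and Section \ref{sec:threshold} a growing number. Section \ref{sec:ill} evaluates the threshold for several textures, and Section \ref{sec:concl} concludes. The longer proofs are gathered in the Appendix.

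Vectors and matrices are written in bold. Adding a scalar to a vector means adding it to each entry. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the texture distribution and on the other fixed quantities of a statement, but never on $n$, and in Section \ref{sec:threshold} and its proofs never on $K$. We abbreviate random variable, probability density function and mean square error to r.v., p.d.f.\ and MSE.

\section{Statistical Background}
\label{sec:back}

\subsection{Preliminaries on independent records of a stationary SIRP}

We observe $K$ independent records, each made of $n$ consecutive samples of an $m$-dimensional real-valued stationary CGP. With $N\pardef mn$, the $j$th record is
\begin{equation}
{\bf y}_j=({\bf x}_{1,j}^T,\dots,{\bf x}_{n,j}^T)^T
=\boldsymbol\mu+\sigma\sqrt{\tau_j}\,\boldsymbol\Sigma_n^{1/2}{\bf n}_j ,
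\qquad {\bf n}_j\sim\mathcal N_N({\bf 0},{\bf I}).
\end{equation}
Here $\boldsymbol\mu$ stacks $n$ copies of the mean $\boldsymbol\mu_x$, and $\boldsymbol\Sigma_n$ is the block Toeplitz matrix of a normalized spectrum ${\bf S}(f)$ satisfying
\begin{equation}
\label{eq:spec}
\int_0^1{\rm Tr}\,{\bf S}(f)\,df=m,\qquad c_1{\bf I}\le{\bf S}(f)\le c_2{\bf I},
\end{equation}
for fixed $0<c_1\le1\le c_2$. The textures $\tau_j>0$ are i.i.d.\ and independent of the ${\bf n}_j$. Their distribution is known and satisfies $\e(\tau)=1$, so that $\sigma^2$ is the power per component. We denote by $\nu$ the distribution of $T\pardef\ln\tau$ and assume that $\e(T^2)<\infty$. The process is \emph{non-Gaussian} when $\nu$ is not a point mass.

The parameter of interest is $\theta\pardef\ln\sigma^2\in\mathbb R$, i.e., the power in decibels up to a constant factor. When $\boldsymbol\mu_x$ and ${\bf S}$ are known, its minimax MSE is
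\begin{equation}
\Rk(n,K)\pardef\inf_{\hat\theta}\sup_{\theta\in\mathbb R}\e(\hat\theta-\theta)^2 .
\end{equation}
When they are unknown, the supremum also runs over all $\boldsymbol\mu_x$ and all ${\bf S}$ satisfying \eqref{eq:spec}, and we write $\Ru(n,K)$. Clearly $\Rk\le\Ru$, and both are nonincreasing in $K$.

In the first setting, a sufficient statistic is ${\bf Y}=(Y_1,\dots,Y_K)^T$, where
\begin{equation}
\label{eq:loc}
Y_j\pardef\ln\frac{({\bf y}_j-\boldsymbol\mu)^T\boldsymbol\Sigma_n^{-1}({\bf y}_j-\boldsymbol\mu)}{N}=\theta+Z_j,\qquad Z_j=T_j+W_j,
\end{equation}
and $W_j$ is distributed as $\ln(\chi^2_N/N)$. In the second setting we use the sample variances. With $\bar{\bf x}_j$ the sample mean of record $j$,
\begin{equation}
\label{eq:locbar}
\overline Y_j\pardef\ln\Big(\frac1N\sum_{k=1}^n\|{\bf x}_{k,j}-\bar{\bf x}_j\|^2\Big)=\theta+T_j+\overline W_j .
\end{equation}
In both cases the noises are i.i.d.\ and independent of the textures. As shown in the Appendix, for large $n$ and uniformly under \eqref{eq:spec},
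\begin{equation}
\label{eq:noise}
\e(W_j^2)\le C/N,\qquad \e(\overline W_j^2)\le C/N .
\end{equation}

\subsection{Reminder on the Whittle bound and the Pitman estimator}

Let $J_N$ be the Fisher information on $\theta$ in one record. It satisfies $J_N\le N/2$, and for $K$ records
\begin{equation}
\CRB(n,K)=\frac1{KJ_N}.
\end{equation}
For continuous, discrete and mixed textures, the formula of \cite[Result 8]{DAF} reads $J_N/N\to\beta/2$, where $\beta\pardef\sum_tP(\tau=t)$. This limit motivates our question, but our proofs do not use it. We say that a texture has a \emph{positive information rate} if
\begin{equation}
\label{eq:pos}
\liminf_{n\to\infty}J_N/N>0 .
\end{equation}

In the location model \eqref{eq:loc}, the Pitman estimator is the estimator of least MSE among those satisfying $\hat\theta({\bf Y}+t)=\hat\theta({\bf Y})+t$. It is unbiased and minimax \cite{Girshick}, and its variance is at least the inverse Fisher information \cite{PortStone}. Hence $\Rk(n,K)$ is its variance and
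\begin{equation}
\label{eq:crb}
\Rk(n,K)\ge\CRB(n,K)\ge\frac2{NK}.
\end{equation}
For one record, $\Rk(n,1)=\var(T)+\var(W)$, which tends to zero only in the Gaussian case.

\section{Estimation from a Fixed Number of Records}
\label{sec:fixed}

\subsection{A lower bound for all non-Gaussian SIRP}

The following result, proved in the Appendix, makes no assumption on the type of the texture distribution.

\begin{result}
\label{res:lower}
For every non-Gaussian CGP and every $K\ge1$, there exists $c>0$ such that, for all large $n$,
\begin{equation}
\label{eq:lowK}
\Rk(n,K)\ge c\,n^{-(K-1)/4}.
\end{equation}
In the borderline case $K=5$, we have moreover
\begin{equation}
\label{eq:five}
\limsup_{n\to\infty}\,n\,\Rk(n,5)=\infty .
\end{equation}
\end{result}

\subsection{A texture for which six records suffice}

Let $p$ be an odd prime and $b\pardef2p$. Draw a formal power series $\xi=\sum_{k\ge0}\xi_kX^k$ whose coefficients are independent and uniform in the field $\mathbb F_p$, and write its square in $\mathbb F_p[[X]]$ as $\xi^2=\sum_{k\ge0}\zeta_kX^k$. Identifying $\mathbb F_p$ with $\{0,\dots,p-1\}$, we interleave the two sequences as digits in base $b$:
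\begin{equation}
\label{eq:parabola}
T=t_0+\sum_{k\ge0}\big(\xi_k\,b^{-2k-1}+\zeta_k\,b^{-2k-2}\big).
\end{equation}
The constant $t_0$ ensures that $\e(\tau)=1$. This texture is bounded away from $0$ and $\infty$, and its distribution is singular continuous. The following result is proved in the Appendix with a minimum distance estimator.

\begin{result}
\label{res:six}
For the texture \eqref{eq:parabola}, every $K\ge2$ and every $\gamma\in(0,1]$ such that $(2p)^{4\gamma}<p^{K-1}$,
\begin{equation}
\Ru(n,K)=O(n^{-\gamma}).
\end{equation}
In particular, $p=17$ gives $\Ru(n,6)=O(1/n)$.
\end{result}

These two results call for some comments.
\begin{enumerate}
\item {\it The minimum number of records is six.} By \eqref{eq:five} and monotonicity in $K$, no non-Gaussian CGP has MSE $O(1/n)$ with five records or fewer, even if its mean and normalized spectrum are known. With six records, the texture \eqref{eq:parabola} with $p=17$ achieves this rate when both are unknown. By \eqref{eq:crb}, its MSE is then within a constant factor of the CRB.
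\item {\it The exponent in \eqref{eq:lowK} is optimal.} Letting $p\to\infty$ in Result \ref{res:six} shows that the supremum, over non-Gaussian CGPs, of the exponents $\gamma$ achievable with $K$ records is $\min\{1,(K-1)/4\}$.
\item {\it Interpretation.} The records resolve the log-textures into cells of width $h\approx n^{-1/2}$, and the cells must be recognized from their differences alone. If the texture is spread over $M$ cells, all the records fall in the same cell with probability at least $M^{1-K}$, which favors a large $M$. Distinct differences require $M^2\lesssim1/h$. The compromise $M\approx h^{-1/2}$ gives $n^{-(K-1)/4}$.
\end{enumerate}

\section{Threshold for the Attainment of the CRB}
\label{sec:threshold}

\subsection{Overlap of a texture with its dilations}

Let $\nu_u$ be the distribution of $T+u$, which corresponds to the dilated texture $e^u\tau$. We introduce the Chernoff coefficients \cite{Chernoff}
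\begin{equation}
\label{eq:rho}
\rho(u)\pardef\inf_{0<s<1}\int(d\nu)^{1-s}(d\nu_u)^s,\qquad \rho\pardef\sup_{u>0}\rho(u).
\end{equation}
They govern the discrimination between two powers from records of infinite length. For finite records, the tests must tolerate noise. We therefore also define
\begin{equation}
\label{eq:rhoL}
\rho_L(u)\pardef\inf_{s,\phi}\ \max\big\{\e\,e^{s\phi(T)},\ \e\,e^{-(1-s)\phi(T+u)}\big\},
\end{equation}
where $0<s<1$, $|\phi|\le L$, and $\phi$ is Lipschitz with constant at most $L/u$. This quantity is nonincreasing in $L$, and we set
\begin{equation}
\rho_{\rm loc}\pardef\lim_{L\to\infty}\limsup_{u\downarrow0}\rho_L(u),\qquad \bar\rho\pardef\max(\rho,\rho_{\rm loc}).
\end{equation}
The Appendix establishes the following properties.

\begin{lemma}
\label{lem:rho}
(a) If \eqref{eq:pos} holds, then $\bar\rho<1$.
(b) If $\beta>0$, then \eqref{eq:pos} holds and $\rho_{\rm loc}\le1-\beta$.
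(c) If $\beta>0$ and $\nu$ has no singular continuous part, then $\bar\rho=\rho\ge1-\beta$, and $\rho>0$ unless the process is Gaussian.
\end{lemma}

\subsection{MSE bounds and the sharp threshold}

The next result, whose proof is in the Appendix, imposes no relation between $n$ and $K$.

\begin{result}
\label{res:general}
Assume \eqref{eq:pos}, and let $\delta>0$ and $\bar\rho<q<1$. There exists $n_0$ such that, for all $n\ge n_0$ and $K\ge n_0$,
\begin{align}
\label{eq:up}
\Rk(n,K)&\le(1+\delta)\,\CRB(n,K)+q^K,\\
\label{eq:upbar}
\Ru(n,K)&\le C/n+q^K .
\end{align}
Conversely, if $0<q_-<\rho$, then $\Rk(n,K)\ge q_-^K$ for all large $K$, uniformly in $n$.
\end{result}

For discrete and mixed textures, the two exponents coincide.

\begin{result}
\label{res:threshold}
Consider a non-Gaussian CGP whose texture has $\beta>0$ and no singular continuous part. Then $0<\rho<1$. Let
\begin{equation}
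\label{eq:Kstar}
K^*(n)\pardef\frac{\ln n}{\ln(1/\rho)},
\end{equation}
fix $0<\delta<1$, and let $K=K(n)$ with $n\to\infty$.
\begin{itemize}
\item If $K\ge(1+\delta)K^*(n)$, then $\Rk(n,K)/\CRB(n,K)\to1$ and $\Ru(n,K)=O(1/n)$.
\item If $K\le(1-\delta)K^*(n)$, then $\Rk(n,K)\ge n^{-1+\delta/2}$ for large $n$, so that $\Rk(n,K)/\CRB(n,K)\to\infty$.
\end{itemize}
\end{result}

{\it Proof:} By Lemma \ref{lem:rho}, Result \ref{res:general} applies with $\bar\rho=\rho\in(0,1)$. In the first case, choose $\rho<q<q'$ with $(1+\delta)\ln(1/q')>\ln(1/\rho)$. For large $n$, $q^K/\CRB(n,K)\le NKq^K\le N(q')^K\to0$, and we conclude from \eqref{eq:crb}, \eqref{eq:up} with an arbitrarily small tolerance, and \eqref{eq:upbar}. In the second case, monotonicity in $K$ gives $\Rk(n,K)\ge q_-^{(1-\delta)K^*(n)}$, which is at least $n^{-1+\delta/2}$ for $q_-$ close to $\rho$, whereas $\CRB(n,K)\le C/n$.
\hfill\QED

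We add three remarks.
\begin{enumerate}
\item {\it Meaning of the Whittle bound.} Above the threshold, the bound is attained by a globally unbiased estimator, namely Pitman's. Below it, the minimax MSE exceeds the bound by a power of $n$.
\item {\it Arbitrary textures.} The same proof shows that $O(\ln n)$ records attain the CRB for every texture satisfying \eqref{eq:pos}, including singular ones. When $\rho>0$, the threshold lies to first order between $\ln n/\ln(1/\rho)$ and $\ln n/\ln(1/\bar\rho)$. We do not determine it when these two values differ.
\item {\it Unknown mean and spectrum.} The threshold for an MSE of order at most $1/n$ remains \eqref{eq:Kstar} when these are unknown. The exact constant of the CRB is claimed only when they are known.
\end{enumerate}

\section{Illustrations}
\label{sec:ill}

For a discrete texture, only the atoms that coincide after dilation contribute to \eqref{eq:rho}. For an $\varepsilon$-contaminated Gaussian process with $\varepsilon\le1/2$, a single $u>0$ produces a coincidence, and $\rho=\inf_s\varepsilon^{1-s}(1-\varepsilon)^s=\varepsilon$, whatever the ratio of the two levels. For $r$ equiprobable levels, $r\rho$ is the largest number of pairs of distinct levels having a common ratio. For one atom of mass $\beta$ together with an absolutely continuous part, the atom never contributes, and Lemma \ref{lem:rho}(c) gives $\rho=1-\beta$. The table lists the resulting values of the first-order formula \eqref{eq:Kstar}.

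\begin{center}
\begin{tabular}{lccc}
\hline
Texture & $\beta$ & $\rho$ & $K^*(10^6)$\\
\hline
$\varepsilon$-contaminated Gaussian, $\varepsilon=0.1$ & 1 & 0.1 & 6\\
Two equiprobable levels & 1 & 0.5 & 20\\
Ten equiprobable levels with distinct ratios & 1 & 0.1 & 6\\
Ten equiprobable levels equally spaced in dB & 1 & 0.9 & 131\\
Gaussian with probability $0.1$, Student's $t$ otherwise & 0.1 & 0.9 & 131\\
\hline
\end{tabular}
\end{center}

The first four textures all have the Whittle formula of the Gaussian process, yet their thresholds differ by a factor of more than twenty. Moreover, the third can be obtained from the fourth by an arbitrarily small perturbation of the levels. The threshold thus depends on arithmetic properties of the texture that the information rate does not detect.

\section{Conclusion}
\label{sec:concl}

This paper has determined how many independent records are needed to exploit the Fisher information on the power of a stationary CGP. A non-Gaussian process requires at least six records for an MSE of order $1/n$, and six can be enough. Discrete and mixed textures require $\ln n/\ln(1/\rho)$ records to first order, and the CRB is then attained. The exact threshold for general singular textures, and for textures known only up to a parameter, remains open.

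\section*{Appendix}

\subsection{Properties of the noise}

The eigenvalues of $\boldsymbol\Sigma_n$ lie in $[c_1,c_2]$ and sum to $N$. Removing the sample mean is an orthogonal projection of corank $m$. Hence $e^{\overline W}=N^{-1}\sum_{i=1}^{N-m}l_ig_i^2$, with independent standard Gaussian $g_i$, $l_i\in[c_1,c_2]$ and $|\sum_il_i-N|\le mc_2$. It follows that $\e(e^{\overline W}-1)^4\le C/N^2$ and, by comparison with $c_1\chi^2_{N-m}/N$, that $\e\,e^{-4\overline W}\le C$ for large $n$. The inequality $|\ln x|\le|x-1|(1+1/x)$ and the Cauchy-Schwarz inequality give \eqref{eq:noise} for $\overline W$, and likewise for $W$.

With $a\pardef N/2$, the p.d.f.\ of $W$ is $w(x)=w(0)\exp[-a(e^x-1-x)]$, and $w(0)\ge c\sqrt N$ by Stirling's formula. Thus
\begin{equation}
\label{eq:wlow}
w(x)\ge c\sqrt N\quad\text{for }|x|\le N^{-1/2}.
\end{equation}
The r.v.\ $G\pardef ae^W$ is Gamma distributed with shape $a$, and at the point $W$ we have $-w'/w=G-a$ and $w''/w=(G-a)^2-G$. Let $f_N$ be the p.d.f.\ of $\sqrt NZ$. Its score $\ell_N\pardef-f_N'/f_N$, evaluated at $\sqrt NZ$, equals $N^{-1/2}\e(G-a|Z)$. Since $\e(G-a)^2=a$ and $\e(G-a)^4=3a^2+6a$, we obtain
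\begin{equation}
\label{eq:score}
\e(\ell_N^2)=J_N/N\le\tfrac12,\qquad\e(\ell_N^4)\le4,\qquad\|f_N'\|_1\le\sqrt{J_N/N},\qquad\|f_N''\|_1\le1 .
\end{equation}

\subsection{Proof of Result \ref{res:lower}}

\subsubsection{Reduction to a lattice problem}
In this proof, the lengths $h,r,\ell$ are of the form $2^{-k}$ with $k\ge0$, and the constants do not depend on them. For a measure $\lambda\le\nu$ and a mesh $h$, let
\[
\lambda_i\pardef\lambda([ih,(i+1)h)),\qquad M_k(\lambda,h)\pardef\sum_i\lambda_i^k .
\]
For ${\bf d}=(d_2,\dots,d_K)\in\mathbb Z^{K-1}$, let $\pi(i,{\bf d})\pardef\nu_i\nu_{i+d_2}\cdots\nu_{i+d_K}$, and define
\begin{equation}
\label{eq:V}
V(h)\pardef\sum_{\bf d}\min_{t\in\mathbb R}\sum_i(ih-t)^2\,\pi(i,{\bf d}).
\end{equation}
Suppose that $\frac12N^{-1/2}\le h\le N^{-1/2}$. By \eqref{eq:wlow}, the p.d.f.\ of $Z$ is at least $c\nu_i/h$ on the $i$th cell. At the point $h[(i,i+d_2,\dots,i+d_K)^T+{\bf v}]$, with ${\bf v}\in[0,1)^K$, equivariance forces the Pitman estimator to have the form $ih-t({\bf d},{\bf v})$. Writing its MSE at $\theta=0$ as a sum over $(i,{\bf d})$ and an integral over ${\bf v}$ gives
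\begin{equation}
\label{eq:RV}
\Rk(n,K)\ge c\,V(h).
\end{equation}
Every $n$ admits such an $h$, and every small $h$ admits such an $n$.

For $\lambda,\lambda'\le\nu$, we define, at the mesh $h$,
\[
P_\lambda({\bf d})\pardef\sum_i\lambda_i\lambda_{i+d_2}\cdots\lambda_{i+d_K},\qquad
\Omega(\lambda,\lambda')\pardef\sum_{\bf d}\min\{P_\lambda({\bf d}),P_{\lambda'}({\bf d})\},\qquad
\Gamma_{\lambda,\lambda'}(u)\pardef\sum_i\lambda_i\lambda'_{i+u}.
\]
Expanding the $K$th power gives
\begin{equation}
\label{eq:ident}
\sum_u\Gamma_{\lambda,\lambda'}(u)^K=\sum_{\bf d}P_\lambda({\bf d})P_{\lambda'}({\bf d}).
\end{equation}

\begin{lemma}
For $h\le r\le1$,
\begin{align}
\label{eq:O1}
\Omega(\lambda,\lambda')&\ge\min\{M_K(\lambda,h),M_K(\lambda',h)\},\\
\label{eq:O2}
\Omega(\lambda,\lambda')\max\{M_K(\lambda,h),M_K(\lambda',h)\}&\ge\sum_u\Gamma_{\lambda,\lambda'}(u)^K
\ge\Big(\frac h{2r}\Big)^{K-1}M_K(\lambda,r)M_K(\lambda',r).
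\end{align}
If the supports of $\lambda$ and $\lambda'$ are at distance at least $\Delta\ge2h$, then
\begin{equation}
\label{eq:O3}
V(h)\ge\Delta^2\,\Omega(\lambda,\lambda')/16 .
\end{equation}
\end{lemma}

{\it Proof:} By H\"older's inequality, $P_\lambda({\bf d})\le P_\lambda({\bf 0})=M_K(\lambda,h)$. The term ${\bf d}={\bf 0}$ gives \eqref{eq:O1}, and \eqref{eq:ident} gives the first inequality of \eqref{eq:O2}. For the second, write $\Gamma_{\lambda,\lambda'}$ as the sum of the contributions of the pairs $(I,I')$ of dyadic intervals of length $r$. Each contribution is nonnegative, has sum $\lambda(I)\lambda'(I')$, and has at most $2r/h$ nonzero terms. Superadditivity of $x\mapsto x^K$ and Jensen's inequality give the bound. Finally, every $t$ is at distance at least $\Delta/4$ from all the points $ih$ with $\lambda_i>0$, or from all those with $\lambda'_i>0$. This gives \eqref{eq:O3}.
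\hfill\QED

If $\nu$ has two atoms, \eqref{eq:O1} and \eqref{eq:O3} give $V(h)\ge c$, and both assertions of Result \ref{res:lower} follow. Otherwise, $\nu$ has a nonzero nonatomic part. We call a \emph{piece} any nonzero nonatomic measure $\lambda\le\nu$ carried by an interval $[k,k+1)$ with $k\in\mathbb Z$. Every piece dominates three pieces that are \emph{separated}, i.e., whose supports are at positive mutual distances.

\subsubsection{Proof of \eqref{eq:lowK}}
Fix three separated pieces. For each $h$, two of them, $\lambda$ and $\lambda'$, have their values $M_K(\cdot,h)$ on the same side of $h^{(K-1)/2}$. If both values are above, we apply \eqref{eq:O1}. If both are below, we apply \eqref{eq:O2} with $r=1$. In either case $\Omega(\lambda,\lambda')\ge c\,h^{(K-1)/2}$, and \eqref{eq:O3} and \eqref{eq:RV} conclude the proof.
\hfill\QED

\subsubsection{Proof of \eqref{eq:five}}
Let $K=5$, and suppose for a contradiction that $\Rk(n,5)=O(1/n)$. By \eqref{eq:RV} and \eqref{eq:O3}, for all small $h$,
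\begin{equation}
\label{eq:hyp}
V(h)\le Ch^2,\qquad\Omega(\lambda,\lambda')\le Ch^2,
\end{equation}
where the second constant is uniform over pieces separated by a given distance. We will repeatedly use H\"older's inequality for nonnegative sequences in the form
\begin{equation}
\label{eq:holder}
\sum x_i^2\le\Big(\sum x_i^5\Big)^{1/4}\Big(\sum x_i\Big)^{3/4}.
\end{equation}

\noindent\textbf{Step 1 (no piece is too spread out).} We claim that every piece $\lambda$ satisfies, for all $h$,
\begin{equation}
\label{eq:step1}
M_2(\lambda,h)\ge c\sqrt h,\qquad M_5(\lambda,h)\ge c\,h^2 ,
\end{equation}
with $c$ depending on $\lambda$. Fix two separated pieces dominated by $\lambda$, both of mass at least $\alpha>0$. Delete from them the cells on which $\lambda_i>2M_2(\lambda,h)/\alpha$. These cells have total $\lambda$-mass at most $\alpha/2$. The two remaining pieces therefore have mass at least $\alpha/2$, and their values $M_5(\cdot,h)$ are at most $(2M_2(\lambda,h)/\alpha)^4$. Then \eqref{eq:O2} with $r=1$ and \eqref{eq:hyp} give $h^2M_2(\lambda,h)^4\ge ch^4$. This proves the first bound for small $h$, and hence for all $h$ after decreasing $c$. The second follows from \eqref{eq:holder}.

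\noindent\textbf{Step 2 (some piece is never too concentrated).} Fix three separated pieces. By \eqref{eq:O1} and \eqref{eq:hyp}, for each small $h$ at least two of them satisfy $M_5(\cdot,h)\le Ch^2$. One pair $(\lambda,\lambda')$ does so for infinitely many $h$. Given $r$, we apply \eqref{eq:O2} and \eqref{eq:hyp} with such an $h\le r$, and obtain $M_5(\lambda,r)M_5(\lambda',r)\le Cr^4$. Step 1 applied to $\lambda'$ now yields
\begin{equation}
\label{eq:step2}
M_5(\lambda,r)\le Cr^2\quad\text{for all }r.
\end{equation}
We keep this piece $\lambda$ for the rest of the proof.

\noindent\textbf{Step 3 (repeated differences are numerous).} Let $L$ be a large integer, $h\pardef2^{-5L}$ and $\ell_0\pardef2^Lh=2^{-4L}$. All intervals below are dyadic subintervals of the unit interval carrying $\lambda$. Let $\lambda_I$ be the restriction of $\lambda$ to $I$, and $A_I\pardef\Gamma_{\lambda_I,\lambda_I}$.

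For $\ell_0\le\ell\le1/4$, let $\mathcal W_\ell$ be the set of ordered pairs of intervals of length $\ell$ that are neither equal nor adjacent, but whose parents are adjacent. Each interval has at most three partners. Using \eqref{eq:ident} with exponent two, we set
\begin{equation}
\label{eq:energy}
\mathcal E\pardef\sum_\ell\sum_{(I,I')\in\mathcal W_\ell}\sum_u\Gamma_{\lambda_I,\lambda_{I'}}(u)^2
=\sum_\ell\sum_{(I,I')\in\mathcal W_\ell}\sum_dA_I(d)A_{I'}(d).
\end{equation}
Let $J$ range over the intervals of length $\ell_0$, and let $A\pardef\sum_JA_J$, which vanishes for $|d|\ge2^L$. Every ordered pair of distinct nonadjacent intervals of length $\ell_0$ is contained in exactly one pair $(I,I')$ of \eqref{eq:energy}, and $A_I\ge\sum_{J\subset I}A_J$. Therefore
\begin{equation}
\label{eq:Elow}
\mathcal E\ge\sum_dA(d)^2-3\sum_J\sum_dA_J(d)^2 .
\end{equation}

For $0\le k\le L$, Step 1 gives $\sum_{|d|<2^k}A(d)\ge M_2(\lambda,2^kh)\ge c\,2^{k/2}\sqrt h$. Multiplying by $2^{-k/2}$, summing over $k$ and applying the Cauchy-Schwarz inequality, we get
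\[
cL\sqrt h\le4\sum_{|d|<2^L}\frac{A(d)}{\sqrt{1+|d|}}\le C\sqrt L\,\Big(\sum_dA(d)^2\Big)^{1/2}.
\]
The first sum in \eqref{eq:Elow} is thus at least $cLh$.

By \eqref{eq:step2}, $\lambda(J)\le C\ell_0^{2/5}$. Then \eqref{eq:holder} and \eqref{eq:step2} give $A_J(d)\le A_J(0)\le C\ell_0^{3/10}\sqrt h$ and $\sum_JA_J(0)=M_2(\lambda,h)\le C\sqrt h$. The second sum in \eqref{eq:Elow} is therefore at most $C2^L\ell_0^{3/10}h\le Ch$. For large $L$, we conclude that
\begin{equation}
\label{eq:step3}
\mathcal E\ge cLh .
\end{equation}

\noindent\textbf{Step 4 (repeated differences cause errors).} Let $\Omega_\ell\pardef\sum_{(I,I')\in\mathcal W_\ell}\Omega(\lambda_I,\lambda_{I'})$. Fix ${\bf d}$ and a minimizer $t$ in \eqref{eq:V}. In each pair of $\mathcal W_\ell$, one of the two intervals is at distance at least $\ell/2$ from $t$, and each interval occurs in at most six ordered pairs. The contribution of ${\bf d}$ to $\sum_\ell\ell^2\Omega_\ell$ is hence at most
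\[
6\sum_i\pi(i,{\bf d})\sum_{\ell\le2|ih-t|}\ell^2\le32\sum_i(ih-t)^2\pi(i,{\bf d}).
\]
Summing over ${\bf d}$ and using \eqref{eq:hyp},
\begin{equation}
\label{eq:whitney}
\sum_\ell\ell^2\Omega_\ell\le32V(h)\le Ch^2 .
\end{equation}
For a single pair, \eqref{eq:holder} and \eqref{eq:O2} give
\[
\sum_u\Gamma_{\lambda_I,\lambda_{I'}}(u)^2\le\Omega(\lambda_I,\lambda_{I'})^{1/4}\,[M_5(\lambda_I,h)+M_5(\lambda_{I'},h)]^{1/4}\,[\lambda(I)\lambda(I')]^{3/4}.
\]
We sum over $\mathcal W_\ell$ by H\"older's inequality with exponents $(4,4,2)$. Since $M_3(\lambda,\ell)\le M_5(\lambda,\ell)^{1/2}\le C\ell$, the sum is at most
\[
\Omega_\ell^{1/4}\,[6M_5(\lambda,h)]^{1/4}\,[3M_3(\lambda,\ell)]^{1/2}\le C\sqrt h\,(\ell^2\Omega_\ell)^{1/4}.
\]
There are at most $4L$ values of $\ell$, so that \eqref{eq:whitney} gives
\[
\mathcal E\le C\sqrt h\,L^{3/4}\Big(\sum_\ell\ell^2\Omega_\ell\Big)^{1/4}\le CL^{3/4}h .
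\]
This contradicts \eqref{eq:step3} as $L\to\infty$.
\hfill\QED

\subsection{Proof of Result \ref{res:six}}

Let $\mathcal S$ be the compact set of all the values \eqref{eq:parabola}. Its diameter is less than one. We take for $\hat\theta$ the smallest minimizer of $t\mapsto\max_j{\rm dist}(\overline Y_j-t,\mathcal S)$. This function is at most $\omega\pardef\max_j|\overline W_j|$ at $t=\theta$. Hence there are points $T'_j\in\mathcal S$ with $|\theta+T_j-\hat\theta-T_j'|\le2\omega$, and so
\begin{equation}
\label{eq:md}
|\hat\theta-\theta|\le2\omega+|T_1-T'_1|,\qquad|(T_j-T_1)-(T_j'-T_1')|\le4\omega .
\end{equation}
Let $\xi^{(j)}$ and $\tilde\xi^{(j)}$ be the series that generate $T_j$ and $T_j'$. Let $v$ be the number of initial coefficients on which $\xi^{(1)},\dots,\xi^{(K)}$ all agree. This r.v.\ is independent of $\omega$, and $P(v\ge i)=p^{-i(K-1)}$. We claim that, almost surely,
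\begin{equation}
\label{eq:claim}
|T_1-T_1'|\le\min\{1,\,4b^3\omega\,b^{2v}\}.
\end{equation}

This is clear if $4\omega\ge1/b$. Otherwise, choose $k\ge0$ with $b^{-2k-3}\le4\omega<b^{-2k-1}$. Subtracting digit by digit, we write $(T_j-T_1)-(T_j'-T_1')=\sum_{i\ge1}e_ib^{-i}$, with integers $|e_i|\le b-2$. If the first nonzero $e_i$ had index $i\le2k$, the modulus of this sum would be at least $b^{-i}(1-\frac{b-2}{b-1})>b^{-2k-1}$, contrary to \eqref{eq:md}. Thus $e_1=\dots=e_{2k}=0$. Reducing modulo $p$, we obtain in $\mathbb F_p[[X]]$
\[
\xi^{(j)}-\xi^{(1)}\equiv\tilde\xi^{(j)}-\tilde\xi^{(1)},\qquad
(\xi^{(j)})^2-(\xi^{(1)})^2\equiv(\tilde\xi^{(j)})^2-(\tilde\xi^{(1)})^2\pmod{X^k}.
\]
With $s\pardef\tilde\xi^{(1)}-\xi^{(1)}$, the first congruence gives $\tilde\xi^{(j)}\equiv\xi^{(j)}+s$, and the second becomes $2s(\xi^{(j)}-\xi^{(1)})\equiv0$. For some $j$, the lowest nonzero term of $\xi^{(j)}-\xi^{(1)}$ has degree $v$. If $k>v$, since $p$ is odd, it follows that $X^{k-v}$ divides $s$. Then $T_1-t_0$ and $T_1'-t_0$ share their first $2(k-v)$ digits, so that $|T_1-T_1'|\le b^{2v-2k}$. This last inequality is trivial if $k\le v$. As $b^{-2k}\le4b^3\omega$, \eqref{eq:claim} is proved.

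Using $\min(1,x^2)\le x^{2\gamma}$ and \eqref{eq:noise}, we finally get
\[
\e(\hat\theta-\theta)^2\le8\,\e(\omega^2)+C\,\e(\omega^{2\gamma})\sum_{i\ge0}\big(b^{4\gamma}p^{-(K-1)}\big)^i=O(n^{-\gamma}),
\]
uniformly in $\theta$, $\boldsymbol\mu_x$ and ${\bf S}$. For $K=6$ and $\gamma=1$, the ratio of the series is $16/p$.
\hfill\QED

\subsection{Proof of Lemma \ref{lem:rho}}

We first construct a smooth approximation of the normalized score.

\begin{lemma}
\label{lem:psi}
Assume \eqref{eq:pos} and let $\delta>0$. There exist $B\ge1$ and, for all large $n$, smooth functions $\psi_N$ such that
\[
\e\,\psi_N(Z)=0,\quad\e\,\psi_N'(Z)=1,\quad\e\,\psi_N(Z)^2\le\frac{1+\delta}{J_N},\quad
|\psi_N|\le\frac B{\sqrt N},\quad|\psi_N'|\le B,\quad|\psi_N''|\le B\sqrt N .
\]
In particular, by Taylor's formula,
\begin{equation}
\label{eq:slope}
\e\,\psi_N(Z+u)\ge u/2\quad\text{for }0\le u\le1/(B\sqrt N).
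\end{equation}
\end{lemma}

{\it Proof:} Let $\ell^{M}$ be the score $\ell_N$ clipped to $[-M,M]$, let $\kappa$ be a smooth even p.d.f.\ supported in $[-M^{-3},M^{-3}]$, and put $\varphi\pardef\ell^M*\kappa$. The functions $\varphi,\varphi',\varphi''$ are bounded in terms of $M$ and $\kappa$ only. By \eqref{eq:score} and Jensen's inequality,
\begin{align*}
\int\varphi'f_N&=-\int\ell^M(f_N'*\kappa)\ge\int\ell^M\ell_Nf_N-M^{-2}\ge J_N/N-5M^{-2},\\
\int\varphi^2f_N&\le\int(\ell^M)^2(f_N*\kappa)\le J_N/N+M^{-1}.
\end{align*}
Under \eqref{eq:pos}, the function $\psi_N(z)\pardef[\varphi(\sqrt Nz)-\int\varphi f_N]/(\sqrt N\int\varphi'f_N)$ therefore has the required properties for a fixed large $M$.
\hfill\QED

Next, H\"older's inequality gives $\rho(u)\le\rho_L(u)$. Conversely, for $u_1>0$,
\begin{equation}
\label{eq:usc}
\rho(u_1)<q_0\ \Longrightarrow\ \text{for some }L,\ \rho_L(u)<q_0\text{ in a neighborhood of }u_1 .
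\end{equation}
Indeed, let $g_0,g_1$ be the densities of $\nu,\nu_{u_1}$ with respect to $\nu+\nu_{u_1}$, and choose $s$ with $\int g_0^{1-s}g_1^s<q_0$. If $\phi$ is $\ln(g_1/g_0)$ clipped to $[-M,M]$, both expectations in \eqref{eq:rhoL} tend to this integral as $M\to\infty$, by dominated convergence. Fix a large $M$, and approximate $\phi$ in $L^1(\nu+\nu_{u_1})$ by a Lipschitz function bounded by $M$. Both expectations remain below $q_0$ and are now continuous in $u$, which proves \eqref{eq:usc}. In particular, $u\mapsto\rho(u)$ is upper semicontinuous.

\noindent\textbf{Part (a).} Apply Lemma \ref{lem:psi} with $\delta=1$. For small $u$, choose $N=mn$ with $1/(2B)\le u\sqrt N\le1/B$, and let $g(t)\pardef\e\,\psi_N(t+W)$. This function is $B$-Lipschitz and satisfies $|g|\le2B^2u$, $\e\,g(T)=0$ and $\e\,g(T+u)\ge u/2$. Take $s=1/2$ and $\phi=\epsilon(g/u-1/4)$ with $\epsilon=1/(36B^4)$. Then $|\phi|\le3\epsilon B^2$, and $\phi$ is admissible for $L=1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
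\[
\rho_1(u)\le1-\epsilon/8+(3\epsilon B^2/2)^2=1-\epsilon/16 .
\]
Hence $\limsup_{u\downarrow0}\rho(u)\le\rho_{\rm loc}<1$. Moreover, $\rho(u)<1$ for each $u>0$, since $\nu_u\ne\nu$. Taking $s=1/2$ and splitting the integral at $u/2$ shows that $\rho(u)\le2P(|T|\ge u/2)^{1/2}$, which tends to zero as $u\to\infty$. Upper semicontinuity now gives $\rho<1$.

\noindent\textbf{Part (b).} If $\nu$ has an atom, \eqref{eq:wlow} gives $\sup f_N\ge c$. Since $\sup f_N\le\|f_N'\|_1\le\sqrt{J_N/N}$, \eqref{eq:pos} holds.

Let $F$ be a finite set of atoms, and let $u$ be small compared with its gaps. Take for $\phi$ the sum of triangular pulses of half-width $u/2$, with peak value $-L$ at the points of $F$ and $+L$ at the points of $F+u$. With $s=1/2$, we obtain
\[
\rho_{2L}(u)\le e^{-L/2}+1-\nu(F)+e^{L/2}P\big(0<{\rm dist}(T,F)<2u\big).
\]
Letting $u\downarrow0$, then $L\to\infty$, and then $\nu(F)\uparrow\beta$ gives $\rho_{\rm loc}\le1-\beta$.

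\noindent\textbf{Part (c).} Let $g$ be the density of the absolutely continuous part of $\nu$. Then $\rho(u)\ge\int\min\{g(t),g(t-u)\}dt$, which tends to $1-\beta$ as $u\downarrow0$. Hence $\rho\ge1-\beta\ge\rho_{\rm loc}$. If $\beta=1$ and the process is non-Gaussian, then $\rho(u)>0$ when $u$ is the distance between two atoms.
\hfill\QED

\subsection{Proof of Result \ref{res:general}}

\subsubsection{Lower bound}
Choose $u$ with $\rho(u)>q_-$. Revealing the values $\theta+T_j$ can only decrease the minimax MSE. Averaging the MSE over $\theta\in\{0,u\}$ then gives
\[
\Rk(n,K)\ge\frac{u^2}4\int\min\big(d\nu^{\otimes K},d\nu_u^{\otimes K}\big).
\]
By Chernoff's theorem \cite{Chernoff}, the $K$th root of this integral tends to $\rho(u)$, which proves the assertion.

\subsubsection{Upper bounds}
It suffices to prove \eqref{eq:up} and \eqref{eq:upbar} with $Cq^K$ in place of $q^K$, since $q>\bar\rho$ is arbitrary. Let $\psi_N$ and $B$ be given by Lemma \ref{lem:psi}, and let ${\bf Z}\pardef(Z_1,\dots,Z_K)^T$.

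\noindent\textbf{Step 1 (a test for each shift).} We construct constants $U$, $A\ge2$ and $\eta\in(0,1/4]$, and, for each $u>0$, a function $H_u$ on $\mathbb R^K$ satisfying $|H_u({\bf z}+t)-H_u({\bf z})|\le|t|$, such that, for large $n$,
\begin{equation}
\label{eq:tests}
\max\big\{P(H_u({\bf Z})\ge-\eta u),\ P(H_u({\bf Z}+u)\le\eta u)\big\}\le
\begin{cases}
(qU/u)^K,&u>U,\\
q^K,&A/\sqrt N\le u\le U,\\
e^{-cNKu^2},&u<A/\sqrt N.
\end{cases}
\end{equation}
Decreasing $\eta$ decreases these probabilities, so the three ranges can be treated separately.

For $u>U$, let $H_u({\bf z})\pardef{\rm median}({\bf z})-u/2$. Either event forces at least $K/2$ of the $|Z_j|$ to be at least $u/4$. This has probability at most $2^K(16\,\e(Z^2)/u^2)^{K/2}$, and it suffices to take $U\ge8\sqrt{\e(Z^2)}/q$ for all large $n$.

For the middle range, fix $\bar\rho<q_0<q_1<q$. The definition of $\rho_{\rm loc}$, \eqref{eq:usc} and compactness provide a single $L$ such that $\rho_L(u)<q_0$ on $(0,U]$. Choose $(s,\phi)$ for which both expectations in \eqref{eq:rhoL} are below $q_0$. By \eqref{eq:noise}, replacing $T$ by $Z$ changes each of them by at most $e^L(L/u)\e|W|\le CLe^L/A$. They thus remain below $q_1$ if $A$ is large. For $H_u({\bf z})\pardef\frac u{LK}\sum_j\phi(z_j)$, Markov's inequality bounds both probabilities by $(q_1e^{\eta L})^K$, which is at most $q^K$ for small $\eta$.

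For $u<A/\sqrt N$, let $N'\pardef m\lfloor n/(AB)^2\rfloor$. The product of $\chi^2_N$ and an independent ${\rm Beta}(N'/2,(N-N')/2)$ r.v.\ is distributed as $\chi^2_{N'}$. Hence there is an r.v.\ $\Lambda$, independent of $Z$, such that $Z+\Lambda$ is distributed as $T+\ln(\chi^2_{N'}/N')$. The function $g(z)\pardef\e\,\psi_{N'}(z+\Lambda)$ is $B$-Lipschitz and bounded by $B/\sqrt{N'}$. It satisfies $\e\,g(Z)=0$ and, by \eqref{eq:slope}, $\e\,g(Z+u)\ge u/2$. For $H_u({\bf z})\pardef B^{-1}[K^{-1}\sum_jg(z_j)-u/4]$ and $\eta\le1/(8B)$, Hoeffding's inequality bounds both probabilities by $\exp[-KN'u^2/(128B^2)]$. This completes the proof of \eqref{eq:tests}.

\noindent\textbf{Step 2 (a preliminary estimator).} Let $\mathcal U\pardef\{(1+\eta)^i:i\in\mathbb Z\}$. We say that $u\in\mathcal U$ \emph{rejects} $t\in\mathbb R$ if
\[
H_u({\bf Y}-t)\ge-\eta u\quad\text{or}\quad H_u({\bf Y}-t+u)\le\eta u .
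\]
Let $D(t)$ be the supremum of the $u$ that reject $t$, with $D(t)=0$ if there is none. Given $t<t'$, choose $u\in\mathcal U$ with $u\le t'-t<(1+\eta)u$. The values $H_u({\bf Y}-t)$ and $H_u({\bf Y}-t'+u)$ differ by less than $\eta u$, so $u$ rejects $t$ or $t'$. Consequently,
\begin{equation}
\label{eq:D}
|t-t'|\le2\max\{D(t),D(t')\}.
\end{equation}

Define $\tilde\theta\pardef\inf_t[t+2D(t)]$. As the infimum of a jointly Borel function, it is Lebesgue measurable, which suffices because ${\bf Y}$ has a p.d.f. Clearly $\tilde\theta\le\theta+2D(\theta)$. If $t<\theta-2D(\theta)$, then \eqref{eq:D} gives $t+2D(t)\ge\theta$. Thus the error $\epsilon\pardef\tilde\theta-\theta$ satisfies $|\epsilon|\le2D(\theta)$. For $x\ge1$ and $K\ge3$, \eqref{eq:tests} and $e^{-y}\le2/y^2$ give
\begin{equation}
\label{eq:tail}
\e\big[\epsilon^2\,{\bf 1}_{|\epsilon|>x/\sqrt{NK}}\big]
\le4\sum_{u\in\mathcal U,\ 2u>x/\sqrt{NK}}u^2\,P(u\text{ rejects }\theta)
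\le\frac C{x^2NK}+Cq^K .
\end{equation}

The first two ranges of \eqref{eq:tests} used only independence and \eqref{eq:noise}. They therefore hold for the statistics \eqref{eq:locbar}, uniformly in $\boldsymbol\mu_x$ and ${\bf S}$. In that setting, we declare that each $u<A/\sqrt N$ rejects every $t$. Then \eqref{eq:D} remains true and $\e\,D(\theta)^2\le A^2/N+Cq^K$, which proves \eqref{eq:upbar}.

\noindent\textbf{Step 3 (a Newton step).} Let $\hat\theta\pardef\tilde\theta+K^{-1}\sum_j\psi_N(Y_j-\tilde\theta)$, and write
\[
\hat\theta-\theta=\frac1K\sum_j\psi_N(Z_j)+\Delta,\qquad
\Delta=\epsilon+\frac1K\sum_j[\psi_N(Z_j-\epsilon)-\psi_N(Z_j)].
\]
Lemma \ref{lem:psi} provides the two bounds
\[
|\Delta|\le(1+B)|\epsilon|,\qquad|\Delta|\le|\epsilon|\,\Big|1-\frac1K\sum_j\psi_N'(Z_j)\Big|+\frac B2\sqrt N\,\epsilon^2 .
\]
We use the first when $|\epsilon|>x/\sqrt{NK}$ and the second otherwise. The average of the $\psi_N'(Z_j)$ has mean one and variance at most $B^2/K$, so \eqref{eq:tail} gives
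\[
\e(\Delta^2)\le\frac C{x^2NK}+\frac{Cx^4}{NK^2}+Cq^K .
\]
Taking $x=K^{1/6}$ and using $(y+z)^2\le(1+\delta)y^2+(1+1/\delta)z^2$, we obtain
\[
\e(\hat\theta-\theta)^2\le(1+\delta)^2\,\CRB(n,K)+\frac C{NK^{4/3}}+Cq^K .
\]
By \eqref{eq:crb}, the middle term is at most $\delta\,\CRB(n,K)$ for large $K$, uniformly in $n$. Since $\delta$ is arbitrary, \eqref{eq:up} follows.
\hfill\QED

\end{document}
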